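# Optimal Size of Safety-guaranteed Policies based on Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Gupta, Choi and Hwang represent a safe policy exactly by a multi-class support vector machine (SVM) with one Gaussian kernel at each of the $N$ states. We determine how far this number can be reduced on a grid of fixed dimension $d\ge2$. With arbitrary real centers and weights, and $r\le N$ distinct covariance matrices, $\Theta(N/\log(r+1))$ kernels are necessary and sufficient to represent every policy. For a shared bandwidth, their representation is therefore optimal up to a constant factor, which improves on the bound $\Omega(N/\log N)$ given by known capacity estimates. The lower bound holds even if only safety is required: in a random maze, every policy below the threshold steps into a wall from nearly half of the rooms or more. The proofs rest on a linear-algebraic bound for sign patterns and on a sparse decomposition of binary arrays into line segments.

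## 1 Introduction

In safety-constrained reinforcement learning, one wrong action can violate a hard constraint, so the policy function must be accurate state by state. Kim et al. [1] achieve this with a multi-class SVM whose multipliers are given in closed form. As the kernel parameter $\eta$ tends to infinity, their policy reproduces any table of safe actions. However, every state is then a support vector, and the policy is as large as the table. In this paper, we ask whether any other choice of centers, weights or kernel shapes gives a smaller safe policy.

Burges [2] compressed SVMs by letting the centers leave the data points. Steinwart [3] proved linear lower bounds on the number of support vectors for noisy data, but these concern the trained SVM and not all kernel expansions. If the bandwidth is fixed and the centers must be states, a linear lower bound follows from Cover's counting theorem [4].

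For free centers, the best bound we know is due to Bartlett and Williamson [5]. They showed that radial basis function networks with $W$ parameters and inputs in $\{-D,\dots,D\}^d$ have VC dimension $O(W\log(WD))$. This forces $\Omega(N/\log N)$ kernels, as does a direct use of Warren's theorem [6]; see Basu and Parida [7] for recent bounds of Warren's type. The missing logarithm can be real. Schmitt [8] proved superlinear VC dimension for such networks in growing dimension, and similar results hold for unions of simple sets [9, 10]. Those constructions choose the points to be shattered, whereas a policy must handle the whole grid.

Our lower bound uses the fact that kernels of the same shape are interchangeable. To exploit this symmetry, we bound the number of sign patterns by the squared dimension of a space of products. This is a sign analogue of the zero-pattern argument of Rónyai, Babai and Ganapathy [11], obtained from Forster's theorem [12]. Our upper bound deforms an arbitrary table into random noise and controls the cost along the way. It uses Russo's differentiation formula [13] and Hyers' doubling argument [14].

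Section 2 defines the policy class, and Section 3 gives the matching bounds. Section 4 treats maze worlds, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

Let $\mathcal X=\{0,\dots,n-1\}^d$ with $n,d\ge2$ and $N=n^d$, and let $\mathcal U=\{1,\dots,M\}$ with $M\ge2$. The dynamics are deterministic. An action is *unsafe* at a state if it leads into an obstacle or out of the grid. As in the safety guarantee of [1], the policy function itself must select safe actions.

**Definition 1** A map $\pi:\mathcal X\to\mathcal U$ is a *$(k,r)$-policy* if

$$
\pi(x)=\arg\max_{a\in\mathcal U}h_a(x),\qquad h_a(x)=b_a+\sum_{j=1}^k w_{aj}\exp\big(-(x-\mu_j)^\top A_j(x-\mu_j)\big).
$$

Here $b_a,w_{aj}\in\mathbb R$ and $\mu_j\in\mathbb R^d$. The positive definite matrices $A_j$, called *shapes*, take at most $r$ distinct values. Ties go to the lowest index. The policy is *isotropic* if each $A_j=\eta_jI$, and we then call the $\eta_j$ bandwidths.

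All parameters may depend on the environment, with no restriction on size or precision. Zero weights are allowed, so the classes grow with $k$ and $r$.

Let $k^*(r)$ be the least $k$ for which every map $\mathcal X\to\mathcal U$ is a $(k,r)$-policy. Placing a narrow kernel at every state, as in [1], represents every map as an isotropic $(N,1)$-policy. Our objective is the order of $k^*(r)$.

## 3 Solution Approach

We first count the policies.

**Theorem 1** For $1\le k\le N$ and $r\ge1$, the number of $(k,r)$-policies is at most

$$
\left(\frac{2erN}{k}\right)^{\kappa k},\qquad \kappa=(2d^2+4d+7)\binom M2 .
$$

*Proof.* See Appendix. ∎

The usual count is $N^{O(k)}$, and the gain is the denominator $k$. We use it as follows. Suppose $0<c\le1/2$ and $1\le k\le cN/\ln(r+1)$. Then $k\le2cN$. Since $t\ln(2eN/t)$ increases on $(0,2N]$,

$$
\ln\#\{(k,r)\text{-policies}\}\le\kappa\,\omega(c)N,\qquad \omega(c)=c+2c\ln(e/c). \tag{1}
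$$

Note that $\omega(c)\to0$ as $c\to0$.

For the construction, fix an integer $m\ge2$ and put $R=m^22^m$. A *slab* is a set of states obtained by fixing $\lfloor x_1/m\rfloor$ and $x_3,\dots,x_d$. A *segment* is a nonempty intersection of a slab with a line in one of the directions

$$
(j,\ ij+1,\ 0,\dots,0),\qquad 1\le j\le m,\quad 0\le i<R. \tag{2}
$$

**Theorem 2** If $m^32^m\le n$, then every function $\mathcal X\to\{0,1\}$ is a real linear combination of at most $152N/m$ indicator functions of segments.

*Proof.* See Appendix. ∎

The segments may overlap and cancel, so the function need not be constant on them. Combining the two theorems gives the main result.

**Theorem 3** There is $c=c(d,M)>0$ such that the following hold for all $1\le r\le N$.

1. *Necessity*: If $1\le k\le cN/\ln(r+1)$, then at most $2^{N/2}$ of the $M^N$ maps $\mathcal X\to\mathcal U$ are $(k,r)$-policies.
2. *Sufficiency*: Every map $\mathcal X\to\mathcal U$ is a $(k,r)$-policy with $k\le1216\,dMN/\ln(r+1)$.

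Hence $k^*(r)=\Theta(N/\log(r+1))$ for fixed $d$ and $M$, uniformly in $r$.

*Proof.* The first statement follows from (1) by choosing $c$ with $\kappa\omega(c)\le(\ln2)/2$.

For the second, let $m=\lfloor\log_{16}\min(r,n)\rfloor$. If $m\le1$, use one kernel per state. Otherwise $m^32^m\le16^m\le\min(r,n)$, so Theorem 2 applies and (2) lists at most $r$ directions.

Write $\hat x=(x_1,x_3,\dots,x_d)$. The slab containing $x$ has center

$$
o(x)=\big(m\lfloor x_1/m\rfloor+\tfrac{m-1}2,\ x_3,\dots,x_d\big).
$$

For a segment $S$ on the line $x_2=\alpha x_1+\beta$ in the slab with center $o_S$, put

$$
q_S(x)=\|\hat x-o_S\|^2+(x_2-\alpha x_1-\beta)^2 .
$$

For a common $\eta>0$, each $e^{-\eta q_S}$ is a Gaussian kernel whose shape depends only on $\alpha$.

Every state is strictly closer to the center of its own slab than to any other slab center. Thus $q_S(x)\ge q_0(x):=\|\hat x-o(x)\|^2$ on $\mathcal X$, with equality exactly when $x\in S$. Consequently $e^{\eta q_0}e^{-\eta q_S}\to\mathbf 1_S$ on $\mathcal X$ as $\eta\to\infty$.

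For each action $a$, use Theorem 2 to write $\mathbf 1[\pi=a]=\sum_Sw_{aS}\mathbf 1_S$, and set $h_a=\sum_Sw_{aS}e^{-\eta q_S}$. Then $e^{\eta q_0}h_a\to\mathbf 1[\pi=a]$. The factor $e^{\eta q_0}$ is positive and common to all actions, so $\arg\max_ah_a=\pi$ for every sufficiently large finite $\eta$.

In both cases we have used at most $304MN/(m+1)$ kernels. Finally, $\min(r,n)\ge r^{1/d}$ gives $\ln(r+1)\le d(m+1)\ln16+\ln2\le4d(m+1)$. ∎

## 4 Results for Maze Worlds

An environment usually has many safe policies, and one of them might be cheap to represent. We show that this hope fails in maze worlds of the kind used in [1]. Let $d=2$ and $n=2\ell+1$, with the four actions right, up, left and down. Then $\kappa=138$.

Call a cell a *room* if both coordinates are even, a *pillar* if both are odd, and a *door* otherwise. In the standard *binary-tree maze*, each of the $\ell^2$ rooms with both coordinates below $2\ell$ tosses a fair coin and opens either its right or its upper door. The goal is $(2\ell,2\ell)$. The other rooms of the top row open their right doors, and those of the last column open their upper doors. Pillars and closed doors are obstacles.

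The free cells form a tree. At a free non-goal cell $x$, the unique shortest-path policy moves in the direction chosen by the room $2\lfloor x/2\rfloor$. A room is *interior* if it is not on the boundary of the grid.

**Theorem 4** For each $\delta\in(0,1/2)$ there is $c>0$ such that the following hold.

1. *Safety*: With probability tending to one, for all $r\le N$, every $(k,r)$-policy with $k\le cN/\ln(r+1)$ is unsafe in at least a fraction $1/2-\delta$ of the interior rooms.
2. *Isotropic kernels*: With probability tending to one, for all $r\le\ln N$, the shortest-path policy agrees on the free non-goal cells with an isotropic $(k,r)$-policy having $k=O(N/\log(r+1))$.
3. *A single initial state*: For all large odd $n$, there is a solvable maze with one initial state in which no $(k,r)$-policy with $r\le N$ and $k\le cN/\ln(r+1)$ reaches the goal safely.

A policy chosen without seeing the maze is unsafe in half of the interior rooms on average. By the first statement, $o(N)$ kernels with a shared bandwidth do asymptotically no better. By the second, any unbounded number of bandwidths allows $o(N)$ kernels to be safe and optimal everywhere.

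*Proof.* We use McDiarmid's inequality [15]. If a function of $\ell^2$ independent coins changes by at most $a$ when one coin is flipped, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(a^2\ell^2))$.

For the first statement, fix a policy. In each of the $(\ell-1)^2$ interior rooms, it points at a door that is closed with probability $1/2$. One coin affects at most three rooms. The unsafe fraction is therefore below $1/2-\delta$ with probability at most

$$
\exp\big(-2\delta^2(\ell-1)^4/(9\ell^2)\big)\le e^{-\delta^2N/23}\qquad(\ell\ge25).
$$

Choose $c$ with $138\,\omega(c)\le\delta^2/46$. Apply (1) with $k=\lfloor cN/\ln(r+1)\rfloor$ for each $r$. A union bound gives failure probability at most $Ne^{-\delta^2N/46}$.

The second statement is proved in the Appendix.

For the third, index the rooms by $(a,b)\in\{0,\dots,\ell\}^2$. Take the serpentine path through the rows $b=0,2,4,\dots$, which turns in the columns $a=\ell$ and $a=0$. Its ends are the initial state and the goal. For each even $b\le\ell-1$ and odd $a\le\ell-2$, we may replace the step between $(a,b)$ and $(a+1,b)$ by a detour through $(a,b+1)$ and $(a+1,b+1)$. These detours are disjoint, so for large $n$ we obtain at least $2^{N/17}$ paths. Each defines a corridor whose free cells are its rooms and the doors between consecutive rooms.

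A policy that reaches the goal never repeats a state. If it does so safely, its trajectory is exactly the corridor. The trajectory is determined by the policy, so each policy solves at most one corridor. Our choice of $c$ gives $138\,\omega(c)\le(\ln2)/34$. By (1), all values of $r$ together solve at most $N2^{N/34}<2^{N/17}$ corridors. ∎

## 5 Conclusions and Future Work

With one bandwidth, the $N$ kernels used in [1] can be reduced by at most a constant factor, even if the centers are free and only safety is required. Allowing $r\le N$ shapes saves a factor of order exactly $\log(r+1)$.

Two questions remain. First, our isotropic construction covers random mazes and is tight for $r\le\ln N$. With unlimited bandwidths, the isotropic size of these mazes lies between the orders $N/\log N$ and $N/\log\log N$, and we do not determine it. Second, Theorem 2 is an existence result, and we give no efficient algorithm for finding the decomposition. We have not optimized the constants.

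## Broader Impact

These results are mathematical. They indicate that a compressed kernel policy should be checked against the constraints again before it is used.

## Appendix

### A. Counting policies

Forster's theorem [12] states that a real $p\times q$ matrix with no zero entries and sign matrix $\chi$ has rank at least $\sqrt{pq}/\|\chi\|$, where $\|\cdot\|$ is the spectral norm.

**Lemma 1** Let $F_1,\dots,F_N$ be real functions on any set $\Theta$. Let $D$ be the dimension of the span of the products $\prod_{i\in I}F_i$ over $I\subseteq\{1,\dots,N\}$. Then at most $D^2$ vectors in $\{\pm1\}^N$ occur as $(\operatorname{sgn}F_i(\theta))_{i\le N}$.

*Proof.* Let $\Sigma$ be the set of these vectors, and choose $\theta_\sigma$ realizing each $\sigma\in\Sigma$. The $|\Sigma|\times2^N$ matrix with entries $\prod_{i\in I}F_i(\theta_\sigma)$ has rank at most $D$. Its sign matrix has entries $\prod_{i\in I}\sigma_i$. The rows of the sign matrix are orthogonal and have length $2^{N/2}$, so its spectral norm is $2^{N/2}$. Forster's theorem gives $D\ge\sqrt{|\Sigma|}$. ∎

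**Proof of Theorem 1.** At most $k$ shapes are used, so we may assume $r\le k$. Put $Z=2erN/k$. Then

$$
N+1\le\binom{N+k}k\le\binom{rN+k}k\le Z^k,\qquad N^r\le Z^k. \tag{3}
$$

For the last inequality, $t\ln(eN/t)$ increases on $(0,N]$, so

$$
r\ln N\le r\ln r+r\ln(eN/r)\le k\ln r+k\ln(eN/k).
$$

Replace $b_a$ by $b_a-a\varepsilon$ for a small $\varepsilon>0$. This preserves the policy and makes every difference $h_a-h_{a'}$ with $a\ne a'$ nonzero on $\mathcal X$. The sign patterns of these $\binom M2$ differences determine the policy. It therefore suffices to show that one difference has at most $Z^{(2d^2+4d+7)k}$ patterns.

Fix an assignment $\tau:\{1,\dots,k\}\to\{1,\dots,r\}$ of kernels to shapes. There are $r^k\le Z^k$ assignments. After absorbing constants into the weights, the value of a difference at $x$ is

$$
F_x(\theta)=b+\sum_{j=1}^kw_j\exp\big(\beta_j\cdot x-x^\top B_{\tau(j)}x\big),
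$$

where $\theta$ lists $b$, the $w_j$, the $\beta_j$ and the shapes $B_1,\dots,B_r$.

For $I\subseteq\mathcal X$, expand $\prod_{x\in I}F_x$ over ordered partitions $I=I_0\sqcup\dots\sqcup I_k$, allowing empty parts. A partition contributes

$$
b^{t_0}\prod_{j=1}^kw_j^{t_j}e^{\beta_j\cdot s_j}\prod_{\rho=1}^re^{-\operatorname{tr}(B_\rho Q_\rho)}, \tag{4}
$$

where

$$
t_j=|I_j|,\qquad s_j=\sum_{x\in I_j}x,\qquad Q_\rho=\sum_{j:\tau(j)=\rho}\ \sum_{x\in I_j}xx^\top .
$$

Call these data the *signature* of the partition.

Permuting $I_1,\dots,I_k$ by a permutation that preserves $\tau$ permutes the pairs $(t_j,s_j)$ and fixes $t_0$ and each $Q_\rho$. Signatures in the same orbit therefore occur equally often in the expansion. Thus every product lies in the span of the orbit sums of (4), and the dimension $D$ in Lemma 1 is at most the number of orbits.

An orbit is determined by $t_0$, the matrices $Q_\rho$, and the multiset of triples $(\tau(j),t_j,s_j)$. Write $s_j=t_jz_j+e_j$, where $z_j=\lfloor s_j/t_j\rfloor\in\mathcal X$ coordinatewise and $e_j\in\{0,\dots,t_j\}^d$. If $t_j=0$, take $z_j=e_j=0$. Sort the triples by $(\tau(j),z_j)$. By (3), the orbit can be encoded as follows.

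- The number $t_0$ has at most $Z^k$ values.
- Each entry of a symmetric matrix $Q_\rho$ is an integer in $[0,N(n-1)^2]$, so it has at most $N^2$ values. All the matrices together have at most $N^{rd(d+1)}\le Z^{d(d+1)k}$ values.
- The sorted list of pairs $(\tau(j),z_j)$ is a multiset of size $k$ from a set of size $rN$, so it has at most $Z^k$ values.
- In that order, the $t_j$ and the $d$ coordinates of the $e_j$ form $d+1$ sequences of $k$ nonnegative integers, each with sum at most $N$. Together they have at most $Z^{(d+1)k}$ values.

Hence $D\le Z^{(d^2+2d+3)k}$. Apply Lemma 1 and sum over $\tau$. ∎

### B. Decomposition into segments

Fix $m\ge1$, $R=m^22^m$ and a set $P$ with $|P|\le N$. For an integer $j\ge1$, a *$j$-system* is a list of $R$ partitions of $P$ such that:

- each partition has at most $3Nj/m$ parts;
- each part has at most $\lceil m/j\rceil$ points;
- parts from different partitions share at most one point.

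Let $V$ be countable, and let $\psi:V^P\to\mathbb R$ change by at most $1$ when one coordinate changes. Write $y^{S\to v}$ for $y$ with its coordinates in $S$ replaced by those of $v$. For a random $g\in V^P$ with independent coordinates, let $H_p(z)$ be the expectation of $\psi$ when $g_p$ is replaced by the value $z$.

**Lemma 2** Suppose that $u,v\in V^P$ satisfy $\Pr(g_p=u_p)\ge2^{-j}$ and $\Pr(g_p=v_p)\ge2^{-j}$ for all $p$. Suppose also that $\psi(y^{S\to v})-\psi(y^{S\to u})\le1$ for every $y$ and every part $S$ of a $j$-system. Then

$$
\sum_{p\in P}\big(H_p(v_p)-H_p(u_p)\big)\le4Nj/m .
$$

*Proof.* Order $P$ and put $D_p=\psi(g^{\{p\}\to v})-\psi(g^{\{p\}\to u})$, so that $|D_p|\le1$. Consider the part containing $p$ in the $i$-th partition. Let $E_{p,i}$ be the event that $g=v$ at its points before $p$ and $g=u$ at its points after $p$. For every part $S$ of this partition, independence and telescoping give

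$$
\sum_{p\in S}\mathbb E[D_p\mid E_{p,i}]=\mathbb E\big[\psi(g^{S\to v})-\psi(g^{S\to u})\big]\le1 .
$$

Summing over the parts and averaging over $i$ yields

$$
\sum_p\mathbb E[D_pW_p]\le\frac{3Nj}m,\qquad W_p=\frac1R\sum_{i=1}^R\frac{\mathbf 1_{E_{p,i}}}{\Pr(E_{p,i})}.
$$

For fixed $p$, the events $E_{p,i}$ depend on disjoint sets of coordinates, so they are independent. Each has probability at least $2^{-j(\lceil m/j\rceil-1)}\ge2^{-m}$. Hence $\mathbb EW_p=1$ and $\operatorname{Var}W_p\le2^m/R=m^{-2}$. By Cauchy–Schwarz, $\mathbb ED_p\le\mathbb E[D_pW_p]+1/m$. Summing over $p$ proves the claim. ∎

**Proof of Theorem 2.** We first check that segments provide $j$-systems on $P=\mathcal X$. For fixed $j\le m$, each of the $R$ directions in (2) partitions $\mathcal X$ into segments. These vectors are primitive and pairwise nonparallel, which gives the second and third properties. The first point $x$ of a segment satisfies $x_1\bmod m<j$ or $x_2<Rj$. Since $R\le n/m$, the number of parts is at most

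$$
\big(\lceil n/m\rceil j+Rj\big)n^{d-1}\le3Nj/m .
$$

For $j=m$, all segments are singletons, and these partitions also form a $j$-system for every $j>m$.

For $y\in\mathbb R^{\mathcal X}$, let $\psi(y)$ be the least number of segment indicators whose span contains $y$. Adding any multiple of a segment indicator changes $\psi$ by at most $1$. In particular, so does changing one coordinate. The second hypothesis of Lemma 2 thus holds whenever $v-u$ is constant.

Let $V=\{0,1,2,4,\dots\}$, with the distribution $\nu(0)=1/2$ and $\nu(2^i)=2^{-i-2}$ for $i\ge0$. Given $\varphi:\mathcal X\to\{0,1\}$ and $s\in[0,1]$, obtain $g$ by independently resampling each coordinate of $\varphi$ from $\nu$ with probability $s$. Then $\Phi_\varphi(s)=\mathbb E\psi(g)$ is a polynomial in $s$. We have $\Phi_\varphi(0)=\psi(\varphi)$, while $\Phi_\varphi(1)$ does not depend on $\varphi$.

Fix $s\in(0,1)$ and define

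$$
\Lambda=\lceil\log_2(1/s)\rceil,\qquad J_p(z)=H_p(z)-H_p(0),\qquad \Delta_p(t)=J_p(2t)-2J_p(t).
$$

For $t=2^i$, each of the values $0,t,2t$ has probability at least $2^{-(\Lambda+i+3)}$ at every coordinate. Apply Lemma 2 twice, with $j=\Lambda+i+3$ and the following choices of $(u_p,v_p)$.

| | $\Delta_p(t)>0$ | $\Delta_p(t)\le0$ |
|---|---|---|
| First application, $v-u\equiv t$ | $(t,2t)$ | $(0,t)$ |
| Second application, $v-u\equiv-t$ | $(t,0)$ | $(2t,t)$ |

Adding the two inequalities gives

$$
\sum_p|\Delta_p(2^i)|\le\frac{8N}m(\Lambda+i+3).
$$

Since $|J_p|\le1$, iterating $J_p(t)=\frac12J_p(2t)-\frac12\Delta_p(t)$ gives $J_p(t)=-\sum_{h\ge0}2^{-h-1}\Delta_p(2^ht)$. Therefore

$$
\sum_p|J_p(2^i)|\le\frac{8N}m(\Lambda+i+4). \tag{5}
$$

Differentiating the product measure one coordinate at a time gives

$$
\Phi_\varphi'(s)=\sum_p\Big(\sum_{i\ge0}2^{-i-2}J_p(2^i)-J_p(\varphi(p))\Big).
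$$

By (5) and $|J_p(\varphi(p))|\le|J_p(1)|$,

$$
|\Phi_\varphi'(s)|\le\frac Nm\big(4(\Lambda+5)+8(\Lambda+4)\big)=\frac Nm(12\Lambda+52).
$$

As $\int_0^1\Lambda\,ds=\sum_{h\ge1}h2^{-h}=2$, we obtain $|\Phi_\varphi(1)-\psi(\varphi)|\le76N/m$ for every $\varphi$. Taking $\varphi=0$ shows that the common value $\Phi_\varphi(1)$ is at most $76N/m$. Hence $\psi(\varphi)\le152N/m$ for every $\varphi$. ∎

### C. Isotropic kernels

We cover the maze by thin ellipses with common axes and many aspect ratios. The use of many aspect ratios follows the rectangle constructions of Pach and Tardos [16].

**Proof of Theorem 4, statement 2.** Let $m=\lfloor\log_{64}r\rfloor$. If $m=0$, use one kernel per state. Otherwise put

$$
R=m^22^m,\qquad T=\begin{pmatrix}2m+1&1\\1&0\end{pmatrix},\qquad v_i=T^i(1,0)^\top\quad(0\le i<3R).
$$

We have $3R\le8^m\le\sqrt r\le\sqrt{\ln N}$ and $2m+2\le\ln N$. Thus $\|v_i\|\le(2m+2)^{3R}\le n/(2m)$ for large $n$.

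Let $\lambda>2m+1$ be the positive eigenvalue of $T$, and set $\xi(y)=\lambda y_1+y_2$ and $\zeta(y)=y_1-\lambda y_2$. Then

$$
\xi(Ty)=\lambda\xi(y),\qquad \zeta(Ty)=-\zeta(y)/\lambda,\qquad \xi(y)^2+\zeta(y)^2=(1+\lambda^2)\|y\|^2. \tag{6}
$$

The $v_i$ are primitive because $\det T=-1$, and they are pairwise nonparallel by (6). Modulo 2, they cycle through $(1,0),(1,1),(0,1)$.

*Covering the maze.* For $\epsilon\in\{(0,0),(1,0),(0,1)\}$, let $P_\epsilon$ be the set of cells of $\{0,\dots,2\ell-1\}^2$ with parity $\epsilon$. Assign to it the $R$ vectors $v_i\equiv(1,1)-\epsilon\pmod2$. A *run* is a set

$$
\{p,\ p+2v_i,\ \dots,\ p+2(L-1)v_i\}\subseteq P_\epsilon,\qquad 1\le L\le m,
$$

in an assigned direction. The lattice points between consecutive points of a run are pillars.

In each assigned direction, $P_\epsilon$ splits into at most $4\|v_i\|n\le2N/m$ maximal progressions. Cut each progression into runs of length $\lceil m/j\rceil$ and at most one shorter run. This gives at most $Nj/m+2N/m$ parts, so runs provide a $j$-system for every $j\ge1$.

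For $Y\subseteq P_\epsilon$, let $\psi(Y)$ be the least number of runs that partition $Y$. Adding a disjoint run, in particular a single point, increases $\psi$ by at most $1$. So does deleting a point, since this splits one run into at most two.

Let $Y$ contain each point independently with probability $s\in(0,1/2]$. Lemma 2 with $V=\{0,1\}$, $u\equiv0$ and $v\equiv1$ gives

$$
\frac{d}{ds}\mathbb E\psi(Y)=\sum_p\big(H_p(1)-H_p(0)\big)\le\frac{4N}m\lceil\log_2(1/s)\rceil .
$$

Integrating, $\mathbb E\psi(Y)\le8N/m$ at $s=1/2$.

Label each $x\in P_\epsilon$, whether free or not, by the coin of the room $2\lfloor x/2\rfloor$. Within each $P_\epsilon$ the labels are independent and fair. The least total number of single-label runs partitioning the three sets therefore has mean at most $48N/m$. One coin changes this number by at most $6$. By McDiarmid's inequality, it exceeds $49N/m$ with probability at most $e^{-N/(18m^2)}$. The sum of these probabilities over the possible values of $m$ tends to zero.

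Cover the free non-goal cells of the top row and last column by fewer than $2n$ singletons, labeled by their optimal actions. Treat them as runs with $L=1$ and direction $v_0$.

*One kernel per run.* Put

$$
q(y)=\tfrac12\big[(y_1+y_2/\lambda)^2+(y_1-\lambda y_2)^2\big].
$$

Then $q(y_1,0)=y_1^2$. If $|y_2|\ge1$, then $q(y)\ge\frac14(\lambda+1/\lambda)^2>(m+\frac12)^2$. By (6),

$$
q(T^{-i}y)=\tfrac12\big[\lambda^{-2i-2}\xi(y)^2+\lambda^{2i}\zeta(y)^2\big]=\alpha_i\|y\|^2+\beta_i\zeta(y)^2,
$$

where $\alpha_i=\frac12(1+\lambda^2)\lambda^{-2i-2}$ and $\beta_i=\frac12(\lambda^{2i}-\lambda^{-2i-2})$ are positive.

For a run $S$ with $L$ points, direction $v_i$ and midpoint $z=p+(L-1)v_i$, define

$$
G_S(x)=\beta_i^{-1}\big[(L-\tfrac12)^2-q\big(T^{-i}(x-z)\big)\big].
$$

The matrix $T$ permutes $\mathbb Z^2$. Hence $G_S$ is positive on $S$ and on the pillars between its points, and negative at every other lattice point. Moreover,

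$$
G_S(x)+\zeta(x)^2=-(\alpha_i/\beta_i)\|x\|^2+(\text{an affine function of }x).
$$

Thus $\exp(\eta(G_S+\zeta^2))$ is a positive multiple of an isotropic Gaussian kernel with bandwidth $\eta\alpha_i/\beta_i$. At most $3R\le r$ bandwidths occur.

Let $h_a$ be the sum of these functions over the runs labeled $a$. At a free non-goal cell $x$, as $\eta\to\infty$, the quantity $e^{-\eta\zeta(x)^2}h_a(x)$ tends to infinity for the optimal action and to zero for every other action. A sufficiently large finite $\eta$ therefore gives the optimal policy with at most $49N/m+2n=O(N/\log(r+1))$ kernels. ∎
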